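\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\mathrm{t}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\title{The Multilevel Transport Rate for Linear-Gaussian Filtering\\ via Bayes' Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this article we revisit the multilevel transport method of Houssineau, Jasra and Singh for stochastic differential equations (SDEs) that are partially observed in discrete time. The method couples the filters of two consecutive Euler discretizations by sending one normal variable through two transport maps. Their theorem concerns a scalar SDE with linear drift, constant non-zero diffusion coefficient, deterministic initial condition and linear-Gaussian observations. For exact maps, a fixed time and fixed data, it states that the coupled difference of a bounded Lipschitz test function has variance $\calO(h^2)$, where $h$ is the time step. The original proof carries series expansions through the Kalman recursion by induction. We give a short, self-contained proof in which the filter is never computed: only its first two moments matter, and Bayes' formula writes these as ratios of expectations of Lipschitz functions of the signal. The argument also covers Gaussian initial laws and unbounded Lipschitz test functions, and it extends to linear-Gaussian models in any dimension with invertible diffusion matrix.
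\end{abstract}

%%%%%%%%
\section{Introduction}

In the filtering problem one seeks the law of the current state of a hidden Markov process, given the noisy observations collected so far. When the hidden process solves an SDE, it is usually replaced by an Euler scheme with step $h_l = 2^{-l}$, which yields an approximate filter $p^l_k$ at time $k$. A larger level $l$ reduces the bias but makes each sample more expensive.

Multilevel Monte Carlo (MLMC) \cite{Giles2008,Heinrich2001} balances these two effects through the identity
\[
p^L_k(\varphi) = p^0_k(\varphi) + \sum_{l=1}^L \big(p^l_k - p^{l-1}_k\big)(\varphi),
\]
where $p(\varphi)$ is the integral of a test function $\varphi$ against $p$. Each difference is estimated from coupled pairs of samples. If a pair costs $\calO(h_l^{-1})$, the bias is $\calO(h_l)$ and the coupled difference has variance $\calO(h_l^\beta)$ with $\beta > 1$, then a mean squared error (MSE) of $\calO(\epsilon^2)$ can be reached at cost $\calO(\epsilon^{-2})$. The difficulty in filtering is to find a coupling with such a $\beta$.

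The multilevel particle filter of \cite{Jasra2017} provides a coupling, but part of the rate is lost at the resampling steps. Houssineau, Jasra and Singh \cite{HJS} proposed to couple the levels through the transport maps of \cite{Spantini2018} instead. The theorem in \cite[Section~3.2]{HJS} shows that this gives $\beta = 2$ when the model is scalar and linear-Gaussian and the maps are exact. Its proof writes out the Kalman recursion, expands the mean and variance of the Euler transition by means of a binomial sum and a double binomial sum, and propagates these expansions through the prediction and update steps by induction on time.

We know of no other proof of this theorem. Later work on transport couplings of discretized filters is set under different assumptions. In \cite[Section~3.2.2]{Ballesio2020} the squared Wasserstein distance between consecutive levels is bounded by $\calO(h_l)$ on a compact state space. In \cite[Theorem~4.3]{Zhao2026} a bound at the strong rate of the scheme is stated for likelihoods bounded away from zero, which excludes the Gaussian likelihood. In \cite{Beh2026} the rate $\beta = 2$ is obtained, under conditions, for a particle method with noiseless observations.

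The main idea here is that one needs to know that the filter is Gaussian, but not which Gaussian it is. The proof consists of three observations:
\begin{enumerate}[label=(\roman*)]
\item \label{it:moments} the transport map to a Gaussian law is affine, so only the mean and the standard deviation of the filter have to be compared across levels;
\item \label{it:signal} before any conditioning, the Euler scheme is within $\calO(h_l)$ of the linear SDE;
\item \label{it:bayes} the moments of the filter are ratios of unconditional expectations of Lipschitz functions, and these functions do not depend on the level.
\end{enumerate}
Point \ref{it:moments} is also the starting point of \cite{HJS}. Points \ref{it:signal} and \ref{it:bayes} replace the rest of that proof. The Kalman recursion, the induction and the binomial sums all disappear, and the only expansion left is $\log(1+u) = u + \calO(u^2)$.

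Neither of these two points is new in itself. Point \ref{it:signal} is a case of the first-order strong convergence of Euler's method for additive noise \cite{Kloeden1992}, and we prove it directly. Passing a discretization error through Bayes' formula is a standard way to bound the \emph{bias} of a filter; see e.g.\ \cite{DelMoral2001,Jasra2017,Picard1984}. Our contribution is to notice that this bias argument, applied to $x$ and $x^2$, already yields the \emph{variance} theorem of \cite{HJS}.

Section~\ref{sec:method} contains the definitions. Section~\ref{sec:mlmc} gives the theorem and its proof, followed by the extension to higher dimensions. An example in Section~\ref{sec:example} shows that the exponent $2$ cannot be raised.

%%%%%%%%
\section{Methodology for SDE filtering}
\label{sec:method}

This section fixes the model and the notation, which is close to that of \cite{HJS}.

\subsection{The linear SDE model}

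Let $a \in \bbR$, $b \neq 0$ and $T \in \bbN$. The signal solves
\begin{equation}\label{eq:sde}
\dd X_t = a X_t \,\dd t + b \,\dd W_t, \qquad t \in [0,T],
\end{equation}
where $W$ is a standard Brownian motion and $X_0$ is Gaussian and independent of $W$. Point masses are counted as Gaussian laws, so the case $X_0 = x_0$ treated in \cite{HJS} is included. At level $l \in \bbN_0$, the Euler scheme with step $h_l = 2^{-l}$ is
\begin{equation}\label{eq:euler}
X^l_0 = X_0, \qquad X^l_{t+h_l} = (1 + a h_l) X^l_t + b\,(W_{t+h_l} - W_t), \qquad t \in \{0,h_l,\dots,T-h_l\}.
\end{equation}
We treat the SDE itself as the level $l = \infty$ and write $X^\infty = X$. Driving all levels by the same $W$ has no effect on their individual laws.

The signal is observed at the integer times. The observations are conditionally independent given the signal, with likelihood $\ell(x,y) \propto \exp(-(y-x)^2/(2\tau^2))$ for some $\tau > 0$. Their values $y_0,\dots,y_T$ are arbitrary and fixed.

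\subsection{Filtering distributions}

Fix $k \in \{1,\dots,T\}$ and write $x_{0:k} = (x_0,\dots,x_k)$. For $l \in \bbN_0 \cup \{\infty\}$, the filter $p^l_k$ is defined by Bayes' formula
\begin{equation}\label{eq:bayes}
p^l_k(\varphi) = \frac{\bbE\big(\varphi(X^l_k)\, g(X^l_{0:k})\big)}{\bbE\big(g(X^l_{0:k})\big)},
\qquad \text{where} \quad g(x_{0:k}) = \prod_{n=0}^k \ell(x_n,y_n).
\end{equation}
Its mean and standard deviation are denoted by $\mu_l$ and $\sigma_l$.

\subsection{Transport maps}

Let $\Phi$ and $F_{l,k}$ be the distribution functions of $\calN(0,1)$ and of $p^l_k$. The exact transport map at level $l$ is the monotone map
\[
G^l_k = F_{l,k}^{-1} \circ \Phi,
\]
so that $G^l_k(Z)$ has law $p^l_k$ when $Z \sim \calN(0,1)$. As in the theorem of \cite{HJS}, no error arising from a numerical approximation of these maps is considered.

%%%%%%%%
\section{Multilevel Monte Carlo}
\label{sec:mlmc}

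For $l \geq 1$, the method of \cite{HJS} estimates $(p^l_k - p^{l-1}_k)(\varphi)$ by applying both maps to the same i.i.d.\ standard normal variables $Z_1,\dots,Z_{N_l}$. The variance of this estimate is
\begin{equation}\label{eq:defV}
\calV_{l,k} = \Var\bigg( \frac{1}{N_l} \sum_{i=1}^{N_l} \Big( \varphi\big(G^l_k(Z_i)\big) - \varphi\big(G^{l-1}_k(Z_i)\big) \Big) \bigg).
\end{equation}
The Lipschitz constant of $\varphi$ is written $\Lip(\varphi)$.

\subsection{The rate of multilevel transport}

The theorem of \cite{HJS} is the case of the following statement in which $X_0$ is deterministic and $\varphi$ is bounded.

\begin{theorem}\label{thm:main}
Consider the scalar linear-Gaussian model and the exact transport maps of Section~\ref{sec:method}, and let $k \in \{1,\dots,T\}$. There is a constant $C$, depending only on $a$, $b$, $\tau$, $k$, $y_{0:k}$ and the law of $X_0$, such that
\[
\calV_{l,k} \leq C \Lip(\varphi)^2 \, \frac{h_l^2}{N_l}
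\]
for all $l \geq 1$, all $N_l \geq 1$ and all Lipschitz $\varphi : \bbR \to \bbR$. In particular, $\calV_{l,k} = \calO(h_l^2)$.
\end{theorem}

\begin{proof}
\emph{(i) Two moments suffice.} The vector $X^l_{0:k}$ is an affine function of a standard normal vector. Weighting by $g$ adds a concave quadratic to the log-density of the latter, which therefore stays Gaussian. Hence $p^l_k = \calN(\mu_l,\sigma_l^2)$ and $G^l_k(z) = \mu_l + \sigma_l z$, so that
\[
N_l \calV_{l,k} \leq \Lip(\varphi)^2\, \bbE\big( |G^l_k(Z_1) - G^{l-1}_k(Z_1)|^2 \big)
= \Lip(\varphi)^2 \big( (\mu_l - \mu_{l-1})^2 + (\sigma_l - \sigma_{l-1})^2 \big).
\]
Since $h_{l-1} = 2h_l$, it is enough to show that, as $l \to \infty$,
\begin{equation}\label{eq:goal}
\mu_l = \mu_\infty + \calO(h_l) \qquad \text{and} \qquad \sigma_l = \sigma_\infty + \calO(h_l).
\end{equation}

\emph{(ii) The signal.} Let $r_l(t) = (1 + a h_l)^{\lfloor t/h_l \rfloor}$ and $r_\infty(t) = e^{at}$. The linear equations \eqref{eq:sde} and \eqref{eq:euler} have the solutions
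\begin{equation}\label{eq:solution}
X^l_n = r_l(n) X_0 + \int_0^n r_l(n-s)\, b \,\dd W_s, \qquad n \in \{0,\dots,k\}, \quad l \in \bbN_0 \cup \{\infty\}.
\end{equation}
For large $l$, uniformly in $t \in [0,k]$,
\[
r_l(t) = \exp\Big( \big(t/h_l + \calO(1)\big)\big(a h_l + \calO(h_l^2)\big) \Big) = r_\infty(t) + \calO(h_l).
\]
The It\^o isometry then gives $\bbE\big(|X^l_{0:k} - X^\infty_{0:k}|^2\big) = \calO(h_l^2)$.

\emph{(iii) Bayes' formula.} For $j \in \{0,1,2\}$, let $f_j(x_{0:k}) = (x_k)^j g(x_{0:k})$ and $m_{l,j} = \bbE\big(f_j(X^l_{0:k})\big)$. Each partial derivative of $f_j$ is a polynomial times $\exp(-|x_{0:k} - y_{0:k}|^2/(2\tau^2))$ and is therefore bounded. So $f_j$ is Lipschitz, and (ii) yields $m_{l,j} = m_{\infty,j} + \calO(h_l)$. By \eqref{eq:bayes},
\[
\mu_l = \frac{m_{l,1}}{m_{l,0}} \qquad \text{and} \qquad \sigma_l = \sqrt{\frac{m_{l,2}}{m_{l,0}} - \mu_l^2}.
\]
Because $g > 0$ and $X_k$ has a density (as $b \neq 0$), both $m_{\infty,0}$ and $\sigma_\infty$ are positive. The quotients and the square root are thus differentiable at the limiting values, and \eqref{eq:goal} follows.
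\end{proof}

\begin{remark}
An affine drift $ax + c$ only adds the term $c\int_0^n r_l(n-s)\,\dd s$ to \eqref{eq:solution}, and the proof is otherwise unchanged.
\end{remark}

\begin{remark}
Estimate \eqref{eq:goal} also controls the bias, since
\[
\big|(p^L_k - p^\infty_k)(\varphi)\big| \leq \Lip(\varphi)\, \bbE\big(|G^L_k(Z_1) - G^\infty_k(Z_1)|\big) = \calO(h_L).
\]
Suppose that the exact maps are available, that the levels are sampled independently and that one sample at level $l$ costs $\calO(h_l^{-1})$. For $\epsilon \in (0,1)$, follow \cite{Giles2008} and take $L = \lceil \log_2(1/\epsilon) \rceil$ and $N_l = \lceil \epsilon^{-2} h_l^{3/2} \rceil$. The MSE is then $\calO\big(h_L^2 + \sum_{l=0}^L h_l^2/N_l\big) = \calO(\epsilon^2)$, and the sampling cost is $\calO\big(\sum_{l=0}^L N_l/h_l\big) = \calO(\epsilon^{-2})$.
\end{remark}

\subsection{Higher dimensions and smoothing}

The rest of the article is not needed for Theorem~\ref{thm:main}. We first note that, having no recursion to solve, the proof carries over to vector-valued states and to several times at once.

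Let the signal and $W$ take values in $\bbR^d$, with $X_0$ Gaussian and independent of $W$. Let $a$ and $b$ be $d \times d$ matrices with $b$ invertible, and let $\ell(x,\cdot)$ be the density of $\calN(Hx,R)$ for some matrix $H$ and some positive definite $R$. Fix a non-empty set $S \subseteq \{1,\dots,k\}$ and define $p^l_S$ by \eqref{eq:bayes}, with $X^l_S = (X^l_n)_{n \in S}$ as the argument of $\varphi$. The choice $S = \{k\}$ gives the filter, and $S = \{1,\dots,k\}$ gives the smoother at these observation times.

As in step (i), $p^l_S$ is a Gaussian law $\calN(\mu_l,\Sigma_l)$. Since $b$ is invertible, $X^l_{1:k}$ has a density; so does $p^l_S$, and $\Sigma_l$ is positive definite. The increasing triangular (Knothe--Rosenblatt) map from the standard normal law on $\bbR^{d|S|}$ to $p^l_S$ is therefore
\[
G^l_S(z) = \mu_l + \Lambda_l z,
\]
where $\Sigma_l = \Lambda_l \Lambda_l^{\tr}$ is the Cholesky factorization for a fixed ordering of the coordinates. Define $\calV_{l,S}$ by \eqref{eq:defV}, using these maps and standard normal vectors $Z_i$.

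\begin{proposition}\label{prop:multi}
For this $d$-dimensional linear-Gaussian model and the exact maps $G^l_S$, there is a constant $C$, depending only on the model, $k$ and $y_{0:k}$, such that $\calV_{l,S} \leq C \Lip(\varphi)^2 h_l^2/N_l$ for all $l \geq 1$, all $N_l \geq 1$ and all Lipschitz $\varphi : \bbR^{d|S|} \to \bbR$.
\end{proposition}

\begin{proof}
With $\|\cdot\|_{\mathrm{F}}$ the Frobenius norm, the bound in step (i) becomes
\[
N_l \calV_{l,S} \leq \Lip(\varphi)^2 \big( |\mu_l - \mu_{l-1}|^2 + \|\Lambda_l - \Lambda_{l-1}\|_{\mathrm{F}}^2 \big).
\]
Step (ii) holds with $r_l(t) = (I + a h_l)^{\lfloor t/h_l \rfloor}$, because $\log(I + a h_l) = a h_l + \calO(h_l^2)$ and the matrix exponential is locally Lipschitz. In particular, the Gaussian vectors $X^l_{0:k}$ have second moments, and hence sixth moments, bounded uniformly in $l$.

In step (iii), let $f$ be $g$ times a monomial of degree at most $2$ in the coordinates of $x_S$. Each partial derivative of $f$ is the bounded function $g$ times a polynomial of degree at most $3$, so that
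\[
|f(x) - f(x')| \leq C' \big(1 + |x|^3 + |x'|^3\big)\, |x - x'|
\]
for some constant $C'$. The Cauchy--Schwarz inequality gives $\bbE\big(f(X^l_{0:k})\big) = \bbE\big(f(X^\infty_{0:k})\big) + \calO(h_l)$. By Bayes' formula, $\mu_l = \mu_\infty + \calO(h_l)$ and $\Sigma_l = \Sigma_\infty + \calO(h_l)$. The Cholesky factor is a smooth function of a positive definite matrix, so $\Lambda_l = \Lambda_\infty + \calO(h_l)$, which proves the claim.
\end{proof}

\begin{remark}
The maps $G^l_S$ act on the same space at every level. For smoothing, \cite{HJS} transports the whole Euler path and thins the base sample to reach the coarser level. That is a different coupling, and Proposition~\ref{prop:multi} makes no claim about it.
\end{remark}

%%%%%%%%
\section{Analytical study of an example}
\label{sec:example}

We now check that the exponent in Theorem~\ref{thm:main} is attained, even by a bounded test function. Take $a = b = \tau = 1$, $k = 1$, $X_0 = 0$, $y_1 = 0$ and $\varphi = \sin$. Then $X^l_1 \sim \calN(0,q_l)$ with
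\begin{equation}\label{eq:q}
q_l = h_l \sum_{i=0}^{2^l - 1} (1 + h_l)^{2i} = \frac{(1+h_l)^{2/h_l} - 1}{2 + h_l} = \frac{e^2 - 1}{2} - \frac{3e^2 - 1}{4}\, h_l + \calO(h_l^2).
\end{equation}
The filter has $\mu_l = 0$ and $\sigma_l = \sqrt{q_l/(1+q_l)}$, so $(\sigma_l - \sigma_{l-1})/h_l$ tends to some $\kappa > 0$. Let $Z \sim \calN(0,1)$. The coupled difference is centred because $\sin$ is odd, and dominated convergence gives
\[
\frac{N_l \calV_{l,1}}{h_l^2} = \bbE\bigg( \Big[ \frac{\sin(\sigma_l Z) - \sin(\sigma_{l-1} Z)}{h_l} \Big]^2 \bigg)
\longrightarrow \kappa^2\, \bbE\big( Z^2 \cos^2(\sigma_\infty Z) \big) > 0.
\]

\begin{remark}
The proof in the arXiv version of \cite{HJS} asserts that the sum in \eqref{eq:q} equals a constant plus $o(h_l)$. As \eqref{eq:q} shows, this remainder should read $\calO(h_l)$. The statement of their theorem is not affected.
\end{remark}

%%%%%%%%
\section{Conclusion}

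The variance rate $\calO(h_l^2)$ of multilevel transport, for linear-Gaussian filtering with exact maps, has been derived from the affine form of the maps, the strong error of Euler's method and Bayes' formula. The filter did not have to be computed, which is also why the argument extends to higher dimensions. Two limitations are shared with the theorem of \cite{HJS}: the constant depends on the time index and on the data, and the reduction to two moments relies on the filter being Gaussian. Nonlinear models and numerically approximated maps would require further ideas.

\end{document}
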